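\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\adj}{\operatorname{adj}}

\title{On the stability of the \v Cech filtration function:\\ a short proof with an application to dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
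\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Krebs and Rademacher: among all clouds of $r$ points in a convex body in $\R^d$, those whose \v Cech filtration can be reordered by a perturbation of size $t$ make up a fraction $O(r^{2(d+1)}t)$. The proof uses a Gram determinant, the intermediate value theorem and Fubini's theorem, and it needs no external estimate. The same argument gives the bound $O(r^4t)$ for the Vietoris-Rips filtration. As an application, we recover the $L^p$-$m$-approximability of the persistence diagrams of weakly dependent point clouds.
\end{abstract}

\section{Introduction}
We study how far the points of a cloud can be moved before its simplices enter a filtration in a different order. Krebs and Rademacher \cite{KR} raised this question, and their answer is the basis of their tests for structural breaks in sequences of persistence diagrams.

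The paper has two parts, of which the first is deterministic. Let $M\subset\R^d$ be compact and convex with volume $V>0$, and let $x=(x_1,\ldots,x_r)\in M^r$. A filtration function $\phi$ assigns a time $\phi[J](x)$ to each nonempty $J\subseteq[r]\coloneqq\{1,\ldots,r\}$. Let $L^x$ be the number of distinct times. Among the sets which enter at the $i$th of these times, let $J_i^x$ be minimal with respect to inclusion (selected by a fixed rule if there are several). The stability radius of \cite{KR} is
\[
	\rho(x)=\sup\big\{\epsilon\ge0 : L^y=L^x \text{ and } J_i^y=J_i^x \text{ for all } i\le L^x \text{ and all } y\in B^{\otimes r}(x;\epsilon)\big\},
\]
where $B^{\otimes r}(x;\epsilon)=\prod_{j=1}^r B(x_j;\epsilon)$. The main result of \cite{KR}, written for the normalized Lebesgue measure, is
\begin{align}\label{E:Intro}
	V^{-r}\,\lambda^{dr}\big(\{x\in M^r:\rho(x)\le t\}\big)\le
	\begin{cases}
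		c\,r^{2(d+1)}\,t, & \text{\v Cech filtration,}\\
		c\,r^4\,t, & \text{Vietoris-Rips filtration,}
	\end{cases}
\end{align}
with $c$ independent of $r$ and $t$. The difficulty lies in the \v Cech case. The proof in \cite{KR}, which is the only one we know of, treats disjoint, nested and overlapping pairs of simplices separately. It involves a six-step perturbation analysis of the center of the smallest enclosing ball, a singular integral, a conditional density bound, and estimates of Divol and Polonik \cite{DP}.

We replace all of this by two observations. First, the order of the simplices cannot change as long as certain polynomials keep their signs. There are at most $r^{2(d+1)}$ of them, and their degrees and numbers of variables are bounded in terms of $d$. Second, if a polynomial changes its sign on a cube, then either a partial derivative does so too, or the polynomial vanishes on a main diagonal of the cube. Induction on the degree thus reduces \eqref{E:Intro} to counting roots on a line.

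In the second part we deduce, as in \cite{KR}, that persistence diagrams inherit weak dependence from the underlying point clouds, in the sense of H\"ormann and Kokoszka \cite{HK}.

\medskip
The ingredients have a history. Divol and Chazal \cite{DC} showed that the order of the simplices is locally constant almost everywhere. That a smallest enclosing ball is circumscribed about at most $d+1$ of the points is classical, see Welzl \cite{We}. The resulting algebraic structure of the \v Cech filtration is used for other purposes by Carri\`ere et al.\ \cite{Ca} and Beers et al.\ \cite{Be}. Union bounds over polynomial predicates are a standard device in computational geometry, see Mehlhorn et al.\ \cite{MOS} on controlled perturbation and Erickson et al.\ \cite{EHM} on smoothed analysis.

The volume estimate which we need (Lemma~\ref{L:Sign}) is not new either. It is a weak form of the theorem of Wongkew \cite{Wo} on tubes around real varieties; see Lotz \cite{Lo} and Basu and Lerario \cite{BL} for explicit bounds, and \cite[Theorem 7]{EHM} for a discrete version. These results have far better constants than ours, and their proofs rely on integral geometry or on bounds of B\'ezout type. Since the constants do not matter here, a direct proof of a few lines is possible. Its use of derivatives and of restrictions to lines is in the spirit of the work of Batchourine and Fefferman \cite{BF} on smooth functions.

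\medskip
We fix some notation. The Euclidean norm is $\|\cdot\|$, and $B(z;\epsilon)$ is the closed ball with center $z$ and radius $\epsilon$. We write $\lambda^n$ for the (outer) Lebesgue measure on $\R^n$ and $\cF_r$ for the family of nonempty subsets of $[r]$. A function has \emph{constant sign} on a set if it is positive throughout, negative throughout or zero throughout.

\medskip
Section~\ref{Section_Stability} states the stability theorem and compares it with the formulation in \cite{KR}. Section~\ref{Section_Features} contains the application to dependent data. The proofs are in Section~\ref{Section_Proofs}.

\section{Stability of the order of a filtration}\label{Section_Stability}

For $J\in\cF_r$ and $x\in(\R^d)^r$, the \v Cech and the Vietoris-Rips filtration functions are
\[
	\phi[J](x)=\min_{z\in\R^d}\max_{j\in J}\|x_j-z\|
	\qquad\text{and}\qquad
	\phi[J](x)=\max_{i,j\in J}\|x_i-x_j\|,
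\]
respectively. Both are continuous, since the triangle inequality gives
\begin{align}\label{E:Lipschitz}
	|\phi[J](x)-\phi[J](y)|\le 2\max_{j\in J}\|x_j-y_j\|.
\end{align}
We allow a perturbed cloud $y$ to leave $M^r$, which only strengthens the upper bounds below.

By the \emph{order} at $x$ we mean the family of signs, in $\{-1,0,1\}$, of all differences $\phi[J_1](x)-\phi[J_2](x)$. It determines $L^x$ and the sets $J_i^x$. Two kinds of change are distinguished in \cite{KR}:
\begin{align}
	\phi[J_1](x)<\phi[J_2](x) \quad&\text{and}\quad \phi[J_1](y)\ge\phi[J_2](y), \label{E:Change1}\\
	\phi[J_1](x)=\phi[J_2](x) \quad&\text{and}\quad \phi[J_1](y)>\phi[J_2](y). \label{E:Change2}
\end{align}
We treat them together. For $I\in\cF_r$ and $t>0$, let $U_I(t)$ be the set of all $x\in M^r$ for which there are nonempty $J_1,J_2\subseteq I$ such that $\phi[J_1]-\phi[J_2]$ does not have constant sign on $B^{\otimes r}(x;t)$.

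\begin{theorem}\label{T:Stability}
Put $q=d+1$ for the \v Cech filtration and $q=2$ for the Vietoris-Rips filtration, and let $s=\min\{r,2q\}$. For all $r\ge1$, $I\in\cF_r$ and $t>0$,
\begin{align}\label{E:Main}
	\lambda^{dr}(U_I(t))\le C\,V^{r-s}\,|I|^{2q}\,t,
\end{align}
where $C$ is determined by $d$ and $\diam M$. Consequently, for all $t\ge0$ and all $J_1,J_2\in\cF_r$,
\begin{align}
\begin{split}\label{E:Pair}
	&\lambda^{dr}\big(\{x\in M^r:\text{\eqref{E:Change1} or \eqref{E:Change2} holds for some } y\in B^{\otimes r}(x;t)\}\big)\\
	&\qquad\le C\,V^{r-s}\,|J_1\cup J_2|^{2q}\,t
\end{split}
\end{align}
and
\begin{align}\label{E:Rho}
	\lambda^{dr}\big(\{x\in M^r:\rho(x)\le t\}\big)\le C\,V^{r-s}\,r^{2q}\,t .
\end{align}
\end{theorem}

Dividing \eqref{E:Rho} by $V^r$ gives \eqref{E:Intro}. In the terminology of \cite[Assumption 2.1]{KR}, both filtrations have the exponent $\alpha=1$. The next two remarks are not needed for the proof.

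\begin{remark}[Comparison with the original statement]
Theorems 2.4 and 2.6 of \cite{KR} display \eqref{E:Pair} and \eqref{E:Rho} for $t\le1$, without the factors $V^{r-s}$ and $|J_1\cup J_2|^{2q}$. This reflects two conventions. The proofs there leave out the volume contributed by the points which are not involved, as one may if $V\le1$ or if the measure is normalized. They also consider only sets with $|J_1|,|J_2|\le q$, for which $|J_1\cup J_2|^{2q}\le(2q)^{2q}$ is absorbed by the constant. With these conventions, Theorem~\ref{T:Stability} contains both results.

Neither convention can be dropped. Take the \v Cech filtration, $r=2n$, $J_1=[n]$ and $J_2=[r]\setminus[n]$, and let $x$ be uniformly distributed on $M^r$. Fix $t=\eta\diam M$ with $0<\eta<1$. Both $\phi[J_1](x)$ and $\phi[J_2](x)$ are at most the radius $R$ of the smallest ball containing $M$, and they tend to $R$ in probability as $n\to\infty$. By symmetry, the event
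\[
	(1-\eta)R<\phi[J_1](x)\le\phi[J_2](x)
\]
has probability at least $1/2-o(1)$. On this event, contract the points indexed by $J_2$ by the factor $1-\eta$ towards a point of $M$. This gives $y\in M^r\cap B^{\otimes r}(x;t)$ with $\phi[J_2](y)\le(1-\eta)R<\phi[J_1](y)$. So the left-hand side of \eqref{E:Pair} is at least $(1/2-o(1))V^r$, however small $t$ is. Even for $V=1$, the bound must therefore depend on the sizes of $J_1$ and $J_2$.

The same lower bound holds in \eqref{E:Rho}, because $U_{[r]}(t)\subseteq\{\rho\le t\}$. (If $\rho(x)>t$, apply the connectedness argument in Step 1 of the proof below to the functions $\phi[J_i^x]^2$.) So for $V>1$ no bound polynomial in $r$ is possible without normalization.
\end{remark}

\begin{remark}[Why we track signs rather than gaps]
It is tempting to bound the measure of $\{0<\phi[J_2]-\phi[J_1]\le2t\}$ instead, but for the \v Cech filtration this set is too large. Let $d\ge2$, $J_1=\{1,2,3\}$ and $J_2=\{1,2,4\}$. Let $B(z;a)$ be the ball with diameter $x_1x_2$, and suppose that $B(z;2a)\subseteq M$ and $x_3\in B(z;a)$. Place $x_4$ at distance $u\in(0,a)$ from $B(z;a)$ and at distance $h\ge a/2$ from the line through $x_1$ and $x_2$. Then $\phi[J_1](x)=a$, and the circle through $x_1,x_2,x_4$ shows that
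\[
	a^2<\phi[J_2](x)^2\le a^2+\Big(\frac{(a+u)^2-a^2}{2h}\Big)^2\le a^2+9u^2 .
\]
Hence the set in question has measure at least of order $\sqrt t$ as $t\to0$. Subcase III of the proof in \cite{KR} asserts a linear bound for sets of this form, so that step needs a modification. The argument below never estimates a gap between two filtration times.
\end{remark}

\section{Weakly dependent feature vectors}\label{Section_Features}

Fix $r$, one of the two filtrations and a dimension $k$ with $0\le k\le r-2$. The $k$th persistence diagram of $x\in M^r$ has at most $N_k=\binom{r}{k+1}$ finite points off the diagonal. We add copies of $(0,0)$ until there are $N_k$ points, and we list them by birth time, breaking ties by death time. This defines the feature vector $Z_k(x)\in[0,\diam M]^{2N_k}$.

\begin{cor}\label{C:Lpm}
Let $p\ge1$, and let $\cX=(X_1,\ldots,X_r)$ and $\cX'=(X'_1,\ldots,X'_r)$ be random elements of $M^r$, where $\cX$ has a bounded density. Put $\gamma=\sum_{j=1}^r\E[\|X_j-X_j'\|^p]^{1/p}$. Then
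\[
	\E\big[\|Z_k(\cX)-Z_k(\cX')\|^p\big]^{1/p}\le C'\gamma^{1/(1+p)},
\]
where $C'$ depends only on $d,r,p,M$ and the bound on the density.
\end{cor}

Now let $\cX_0=F(\epsilon_0,\epsilon_{-1},\ldots)$ be a Bernoulli shift with a bounded density on $M^r$. Let $\cX_0^{(m)}$ arise from it by replacing $\epsilon_{-m},\epsilon_{-m-1},\ldots$ with independent copies, and let $\gamma_p(m)$ be the corresponding value of $\gamma$. The corollary shows that
\[
	\sum_{m\ge1}\gamma_p(m)^{1/(1+p)}<\infty
	\quad\text{implies}\quad
	\sum_{m\ge1}\E\big[\|Z_k(\cX_0)-Z_k(\cX_0^{(m)})\|^p\big]^{1/p}<\infty .
\]
This is \cite[Theorem 3.4]{KR} for the two filtrations, with a deterministic rule for ties. The functional central limit theorem and the break tests of \cite{KR} use the geometry only through this property.

\section{Technical details}\label{Section_Proofs}

\subsection{Stability of the order}

\begin{lemma}\label{L:Sign}
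Let $P$ be a real polynomial of degree at most $D$ in $n$ variables, let $K\subset\R^n$ be compact and let $t>0$. Then the set
\[
	N(P)=\{x\in K: P \text{ does not have constant sign on } x+[-t,t]^n\}
\]
satisfies $\lambda^n(N(P))\le c_{n,D}\,(\diam K)^{n-1}\,t$, where $c_{n,D}$ depends only on $n$ and $D$.
\end{lemma}

\begin{proof}
We use induction on $D$. If $P$ is constant, then $N(P)$ is empty. So we can take $c_{n,0}=0$ and assume that $P$ is not constant.

Suppose that $x$ lies in $N(P)$ but in none of the sets $N(\partial_iP)$. Then $P$ has a zero in the cube $x+[-t,t]^n$, and there is a $\sigma\in\{-1,1\}^n$ such that $\sigma_i\,\partial_iP\ge0$ on the cube for all $i$. Monotonicity in each coordinate gives $P(x-t\sigma)\le0\le P(x+t\sigma)$, so $P$ vanishes somewhere between these two corners. Therefore
\[
	N(P)\subseteq\bigcup_{i=1}^nN(\partial_iP)\ \cup\bigcup_{\sigma\in\{-1,1\}^n}A_\sigma,
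	\qquad
	A_\sigma\coloneqq\{x\in K:P(x+\tau\sigma)=0\text{ for some }|\tau|\le t\}.
\]
The zero set of $P$ is a null set. Hence almost every line parallel to $\sigma$ is not contained in it and carries at most $D$ zeros. Such a line meets the compact set $A_\sigma$ in length at most $2D\sqrt n\,t$. The projection of $K$ onto $\sigma^\perp$ lies in a cube of side $\diam K$, so Fubini's theorem gives $\lambda^n(A_\sigma)\le2D\sqrt n\,(\diam K)^{n-1}t$. The claim follows with $c_{n,D}=n\,c_{n,D-1}+2^{n+1}D\sqrt n$.
\end{proof}

\begin{lemma}\label{L:Rational}
For each $S\in\cF_r$ with $|S|\le q$ there are polynomials $P_S,Q_S$ of degree at most $2d+2$ in the coordinates of $(x_j:j\in S)$ such that the following holds. For all $x\in(\R^d)^r$ and $J\in\cF_r$, some such $S\subseteq J$ satisfies
\[
	Q_S(x)\neq0\qquad\text{and}\qquad\phi[J](x)^2=P_S(x)/Q_S(x).
\]
\end{lemma}

\begin{proof}
For singletons put $P_S=0$ and $Q_S=1$. For the Vietoris-Rips filtration it then suffices to put $P_{\{i,j\}}=\|x_i-x_j\|^2$ and $Q_{\{i,j\}}=1$.

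For the \v Cech filtration, let $S=\{i_0<\cdots<i_k\}$ with $1\le k\le d$. Let $G$ be the Gram matrix of the vectors $v_a=x_{i_a}-x_{i_0}$, $1\le a\le k$, let $g=(\|v_a\|^2)_{a}$ be its diagonal, and put
\[
	P_S=g^T\adj(G)\,g,\qquad Q_S=4\det G .
\]
Given $x$ and $J$, let $B(z;R)$ be a smallest ball containing the points $x_j$, $j\in J$. Let $H$ be the affine hull of those among them which lie on its boundary. Then $z\in H$, since otherwise a small move of $z$ towards its orthogonal projection onto $H$ would make all distances $\|x_j-z\|$, $j\in J$, smaller than $R$. Choose $S\subseteq J$ indexing boundary points which form an affine basis of $H$. If $|S|=1$, then $R=0$ as required. Otherwise $G$ is invertible and $z-x_{i_0}=\sum_a w_av_a$ for some $w\in\R^k$. The equations $\|z-x_{i_a}\|^2=\|z-x_{i_0}\|^2$ say that $2Gw=g$. Thus
\[
	R^2=w^TGw=\tfrac14\,g^TG^{-1}g=P_S(x)/Q_S(x). \qedhere
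\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Stability}]
Let $\cS$ be the family of nonempty subsets of $I$ with at most $q$ elements. Each is the set of entries of a tuple in $I^q$, so $|\cS|\le|I|^q$. Let $\cP$ consist of the polynomials
\[
	Q_S\quad(S\in\cS)\qquad\text{and}\qquad P_SQ_T-P_TQ_S\quad(S,T\in\cS,\ S\ne T).
\]
There are at most $|\cS|^2\le|I|^{2q}$ of them. Each has degree at most $4d+4$ and involves at most $s$ of the $r$ points.

\emph{Step 1.} Let $x\in M^r$, and suppose that every member of $\cP$ has constant sign on $W=B^{\otimes r}(x;t)$. We show that $x\notin U_I(t)$. Discard any $S$ for which $Q_S$ vanishes on $W$. The remaining quotients $P_S/Q_S$ are continuous on $W$, and the difference of any two has constant sign. So the distinct ones can be listed as $f_1<\cdots<f_\ell$ on all of $W$. For a nonempty $J\subseteq I$, the closed sets
\[
	\{y\in W:\phi[J](y)^2=f_i(y)\},\qquad 1\le i\le\ell,
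\]
are disjoint, and they cover $W$ by Lemma~\ref{L:Rational}. As $W$ is connected, one of them equals $W$. Thus each $\phi[J]^2$ coincides on $W$ with a single $f_i$. Since $\phi\ge0$, all differences $\phi[J_1]-\phi[J_2]$ with $J_1,J_2\subseteq I$ have constant sign on $W$.

\emph{Step 2.} Regard $P\in\cP$ as a polynomial in $s$ points and apply Lemma~\ref{L:Sign} with $n=ds$ and $K=M^s$. We have $B(x_j;t)\subseteq x_j+[-t,t]^d$, and the other $r-s$ points range freely over $M$. Hence the $x\in M^r$ for which $P$ does not have constant sign on $B^{\otimes r}(x;t)$ have measure at most $CV^{r-s}t$, where
\[
	C=\max_{1\le j\le2q}c_{dj,\,4d+4}\,\big(\sqrt j\,\diam M\big)^{dj-1}.
\]
By Step 1 these sets cover $U_I(t)$, and summing over $\cP$ proves \eqref{E:Main}.

The set in \eqref{E:Pair} is empty for $t=0$ and is contained in $U_{J_1\cup J_2}(t)$ for $t>0$. Finally, if $x\notin U_{[r]}(t')$, then the order is constant on $B^{\otimes r}(x;t')$, so $\rho(x)\ge t'$. Thus $\{\rho\le t\}\subseteq U_{[r]}(t')$ for all $t'>t$, and letting $t'\downarrow t$ gives \eqref{E:Rho}.
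\end{proof}

\subsection{Weakly dependent features}

\begin{proof}[Proof of Corollary~\ref{C:Lpm}]
We follow the truncation argument of \cite{KR}. Suppose that $x$ and $y$ have the same order. Then their filtrations run through the same sequence of complexes. So the increasing bijection $\phi[J](x)\mapsto\phi[J](y)$ between their filtration times, which fixes $0$, carries $Z_k(x)$ to $Z_k(y)$ entry by entry. By \eqref{E:Lipschitz}, corresponding entries differ by at most $2\max_j\|x_j-y_j\|$. For arbitrary $x,y\in M^r$ they differ by at most $\diam M$.

We may assume that $\gamma>0$. Put $\delta=\max_j\|X_j-X_j'\|$, so that $\E[\delta^p]\le\gamma^p$. For any $t>0$, the clouds $\cX$ and $\cX'$ have the same order unless $\delta>t$ or $\cX\in U_{[r]}(t)$. Markov's inequality, \eqref{E:Main} and the bound on the density give
\[
	\E\big[\|Z_k(\cX)-Z_k(\cX')\|^p\big]\le C''\big(\gamma^p+(\gamma/t)^p+t\big),
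\]
with $C''$ depending only on the quantities listed in the statement. Choose $t=\gamma^{p/(1+p)}$. Then the last two terms both equal $\gamma^{p/(1+p)}$, and the first is at most a constant multiple of this because $\gamma\le r\diam M$.
\end{proof}

\end{document}
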